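# Multi-Block Stochastic Splitting for Nonconvex Optimization with Sublinearly Many Block Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** SPIDER-ADMM (Huang, Chen and Huang, 2019) finds an $\epsilon$-stationary point of a linearly constrained nonconvex problem with $n$ losses and $m$ nonsmooth blocks in $O(n+\sqrt n\,\epsilon^{-1})$ incremental first-order oracle (IFO) calls. This count is now known to be optimal. However, each of its $O(\epsilon^{-1})$ iterations also evaluates all $m$ proximal maps. We show that this second cost can be reduced polynomially, with the same oracles and the same stationarity measure. Our dyadic method of multipliers, SPIDER-DMM, has residual at most $102L\Delta/K$ after $K$ iterations and keeps the optimal IFO count. A block with coupling strength $a_j\le1$ is evaluated only about $a_j$ times per iteration, up to logarithmic factors. For a normalized sum of $m$ blocks, the number of proximal evaluations falls from $O(m\epsilon^{-1})$ to $O(m\log m+\sqrt m\,\epsilon^{-1})$. A lower bound for all randomized algorithms shows that the leading term is optimal. The method also extends to the online setting.

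## 1 Introduction

The alternating direction method of multipliers (ADMM) separates a data-fitting term from structured regularizers (Gabay and Mercier, 1976; Boyd et al., 2011). We study its multi-block nonconvex model,

$$
\min_{x,y}\ F(x,y):=f(x)+\sum_{j=1}^m g_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c. \tag{1}
$$

Here $f=\frac1n\sum_{i=1}^nf_i$ is smooth and nonconvex, each $g_j$ is proper, closed and convex, and $c\in\mathbb R^l$. An algorithm for (1) has two main costs. An *IFO call* returns one gradient $\nabla f_i$. A *block call* evaluates one proximal map of one $g_j$, together with $O(1)$ products with $B_j$ and $B_j^T$.

The first cost is well understood. Deterministic ADMM uses $O(n\epsilon^{-1})$ IFO calls (Jiang et al., 2019). Huang, Chen and Huang (2019) reduced this to $O(n+\sqrt n\,\epsilon^{-1})$ with the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018). Peng, Tang and Jia (2026) proved that this order is optimal for randomized algorithms, even when every $f_i$ is smooth and there are no constraints.

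We know of no comparable reduction of the second cost. SPIDER-ADMM and later variance-reduced ADMMs (Bian et al., 2021; Zeng et al., 2023) update all of $y$ in every iteration. So does the method of Liu, Lin and Xu (2025), whose number of full proximal evaluations is nearly optimal. One can also eliminate the constraint and apply Prox-SpiderBoost (Wang et al., 2019), again at $m$ block calls per iteration. Randomized coordinate methods (Patrascu and Necoara, 2015) update one block at a time. They control a gradient mapping with blockwise step sizes, which for long steps is weaker than the KKT residual used for ADMM. This leaves two questions:

- *Can the $O(1/K)$ rate of SPIDER-ADMM be kept with $o(m)$ block calls per iteration?*
- *How many block calls are necessary?*

We answer both in terms of the coupling strengths $a_j=\|A^+B_j\|$. Table 1 shows the case of a superposition constraint $x=m^{-1/2}\sum_jy_j$, or any other constraint with $a_j=m^{-1/2}$.

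**Table 1.** Cost of an $\epsilon$-stationary point when $AA^T=I$ and $a_j=m^{-1/2}$. Dependence on $L$ and $\Delta$ is suppressed. In the first two rows the hidden constants may also depend on $m$.

| Algorithm | IFO calls | Block calls |
|---|---|---|
| ADMM | $O(n\epsilon^{-1})$ | $O(m\epsilon^{-1})$ |
| SPIDER-ADMM | $O(n+\sqrt n\,\epsilon^{-1})$ | $O(m\epsilon^{-1})$ |
| Prox-SpiderBoost after elimination | $O(n+\sqrt n\,\epsilon^{-1})$ | $O(m\epsilon^{-1})$ |
| **SPIDER-DMM** (Theorem 1) | $O(n+\sqrt n\,\epsilon^{-1})$ | $O(m\log m+\sqrt m\,\epsilon^{-1})$ |
| Lower bounds, small $\epsilon$ | $\Omega(n+\sqrt n\,\epsilon^{-1})$ (Peng et al.) | $\Omega(\sqrt m\,\epsilon^{-1})$ (Theorem 3) |

### Challenges and Contributions

Our method *defines* a new value for every block in every iteration, but *computes* only a sample of these values. This creates two difficulties.

- Recovering a block that was last computed $k$ iterations ago seems to require $k$ proximal steps. We repeatedly merge short steps into one long step, so that only logarithmically many must be replayed.
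- A long step can badly violate the constraint. Its multiplier must be found by solving a feasibility equation from samples, and the resulting error must be paid for by descent.

The contributions are as follows.

1. We strengthen Theorem 1 of Huang et al. (2019). The rate has an absolute constant, the output is exactly feasible, and no gradient bound is needed. When all $a_j\le1$, the block cost per iteration is $1+\sum_ja_j$ up to logarithms in $m$, in place of $m$.
2. We obtain the same block cost in the online setting, with $O(\epsilon^{-3/2})$ IFO calls.
3. We prove a lower bound that matches up to logarithms in $m$ whenever all $a_j\le1$ and $\sum_ja_j\ge2$. In the setting of Table 1 it matches the leading term up to a constant.

Several ingredients come from earlier work. Solving a linearized subproblem through its dual is the outer scheme of Liu et al. (2025). Updating a multiplier from sampled blocks appears in the stochastic Uzawa method for convex problems (Seguret et al., 2023). Our inner solver is SARAH with growing batches, in the spirit of Frostig et al. (2015). Nested and binary-tree gradient estimators appear in Zhou et al. (2018) and Asi et al. (2021). Here the tree defines the primal iterates themselves.

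### Notations

Let $[m]=\{1,\dots,m\}$, $B=[B_1,\dots,B_m]$ and $g(y)=\sum_jg_j(y_j)$. Norms are Euclidean or spectral, and $A^+$ is the pseudoinverse. We write

$$
\operatorname{prox}_{\gamma g}(u)=\arg\min_y\Big\{g(y)+\frac{\|y-u\|^2}{2\gamma}\Big\},\qquad a_j=\|A^+B_j\|,\qquad S=1+\sum_{j=1}^ma_j^2 .
$$

## 2 Preliminaries

We use the stationarity measure of Jiang et al. (2019) and Huang et al. (2019).

**Definition 1.** A random point $(x,y,z)$ is *$\epsilon$-stationary* if $\mathbb E\,\mathcal R(x,y,z)\le\epsilon$, where

$$
\mathcal R(x,y,z)=\|\nabla f(x)-A^Tz\|^2+\sum_{j=1}^m\operatorname{dist}\big(B_j^Tz,\partial g_j(y_j)\big)^2+\|Ax+By-c\|^2 .
$$

**Assumption 1.** For a random sample $i$ and all $x,x'$, we have $\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$.

**Assumption 2.** The initial point $(x_0,y^0)$ is feasible, $F(x_0,y^0)$ is finite, and $F\ge F(x_0,y^0)-\Delta$ on the feasible set.

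**Assumption 3.** $A$ has full row rank.

Under Assumption 3, any $y^0\in\operatorname{dom}g$ can be completed to a feasible point. Assumptions 1 and 2 are then weaker than the smoothness and lower-boundedness assumptions of Huang et al.

Their rank assumption also admits full column rank. Their proof, however, bounds $\|z_{k+1}-z_k\|$ by a multiple of $\|A^T(z_{k+1}-z_k)\|$, which uses full row rank. Corollary 1 below gives their IFO bound for arbitrary $A$.

We multiply the constraint by $(AA^T)^{-1/2}$, so that from now on

$$AA^T=I,\qquad \|B_j\|=a_j .$$

A multiplier $z$ for the new constraint corresponds to $(AA^T)^{-1/2}z$ for the original one, and $\mathcal R$ is unchanged at feasible points. This linear algebra and the computation of the $a_j$ do not involve $f$ or $g$ and are not counted as oracle calls.

## 3 The SPIDER-DMM Method

Fix $q=2^H$ with an integer $H\ge0$. The *level* $h(k)$ of iteration $k\ge1$ is the largest $h\le H$ such that $2^h$ divides $k$. Its *parent* is $\pi(k)=k-2^{h(k)}$. Set $\beta=4L$ and, for $0\le h\le H$,

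$$
\theta_h=\max\Big\{2^{-h},\ \big(\tfrac34\big)^{H-h},\ \tfrac1{H+1}\Big\},\qquad
\tau_h=\frac{\theta_h^2}{560\cdot2^h},\qquad
\gamma_0=\frac1L,\quad\gamma_{h+1}=(2+\theta_h)\gamma_h .
$$

Then

$$
\theta_h\le1,\qquad \sum_{h=0}^H\theta_h\le7,\qquad 2^h\le L\gamma_h\le e^{7/2}2^h. \tag{2}
$$

At iteration $k$, let $h=h(k)$ and let $v_{k-1}$ estimate $\nabla f(x_{k-1})$. A multiplier $z$ determines the primal responses

$$
X_k(z)=x_{k-1}-\frac{v_{k-1}-A^Tz}{\beta},\qquad
Y_{k,j}(z)=\operatorname{prox}_{\gamma_hg_j}\big(y_j^{\pi(k)}+\gamma_hB_j^Tz\big). \tag{3}
$$

The $y$-step starts from the parent, so it replaces all steps taken since then. We choose $z_k$ as an approximate zero of

$$
G_k(z)=A\big(X_k(z)-x_{\pi(k)}\big)+\sum_{j=1}^mU_j(z),\qquad U_j(z)=B_j\big(Y_{k,j}(z)-y_j^{\pi(k)}\big).
$$

Then we define

$$
\tilde x_k=X_k(z_k),\qquad y^k=Y_k(z_k),\qquad e_k=A\tilde x_k+By^k-c,\qquad \bar x_k=\tilde x_k-A^Te_k,
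$$

with $e_0=0$ and $\bar x_0=x_0$. The point $(\bar x_k,y^k)$ is feasible. In most iterations $y^k$, $e_k$ and $\bar x_k$ are never computed in full.

**Algorithm 1 (SPIDER-DMM).** Input: $(x_0,y^0)$, $K$, $b$, $q$.

1. Draw $k^*$ uniformly from $[K]$.
2. For $k=1,\dots,k^*$:
   - If $b$ divides $k-1$, set $v_{k-1}=\nabla f(x_{k-1})$. Otherwise draw a batch $I$ of $b$ independent samples and set
   $$v_{k-1}=v_{k-2}+\frac1b\sum_{i\in I}\big(\nabla f_i(x_{k-1})-\nabla f_i(x_{k-2})\big).$$
   - Compute $z_k$ by Algorithm 2, and compute $\tilde x_k$.
   - If $q$ divides $k$, compute and store all of $y^k$ and set $x_k=\bar x_k$. Otherwise set $x_k=\tilde x_k$.
3. Compute and output $(\bar x_{k^*},y^{k^*},z_{k^*})$.

When $y_j^{\pi(k)}$ is needed, we follow parents back to the last stored iterate and replay (3) for block $j$ with the saved multipliers. Levels increase strictly along this path, so the replay takes at most $H-h(k)$ block calls.

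**Algorithm 2 (multiplier step at iteration $k$).** Put $\gamma=\gamma_{h(k)}$, $\tau=\tau_{h(k)}$, $\kappa=1+\beta\gamma S$ and $R=\lceil\log_4(\kappa^2/\tau)\rceil$. Let $p_j=a_j^2/S$ for $j\in[m]$. Add a dummy index with $p_0=1/S$ and $U_0=0$.

1. Set $\zeta=Av_{k-1}$.
2. For $r=1,\dots,R$:
   - Let $b_r=34\kappa(1+2^{r-R}/\tau)$. Include each $j\in[m]$ in a set $J$ independently with probability $p_j'=\min\{1,b_rp_j\}$. Set
   $$u=A\big(X_k(\zeta)-x_{\pi(k)}\big)+\sum_{j\in J}U_j(\zeta)/p_j' .$$
   - Repeat $\lceil132\kappa\rceil$ times: set $\zeta^+=\zeta-\beta u/(33\kappa)$, draw $j\in\{0,\dots,m\}$ with probability $p_j$, and update
   $$u\leftarrow u+\frac{\zeta^+-\zeta}{\beta}+\frac{U_j(\zeta^+)-U_j(\zeta)}{p_j},\qquad\zeta\leftarrow\zeta^+ .$$
3. Return $z_k=\zeta$.

## 4 The Online SPIDER-DMM Method

In the online problem, $f=\mathbb E_if_i$ for a distribution that can only be sampled. We replace each full gradient in Algorithm 1 by the average of $b^2$ independent sample gradients and change nothing else. This requires one more assumption.

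**Assumption 4 (online only).** $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$, and $\mathbb E_i\nabla f_i=\nabla f$.

## 5 Convergence Analysis

For the analysis we let the loop run to $k=K$. All proofs are in Appendix A.

### 5.1 Analysis of SPIDER-DMM

Write $d_k=\tilde x_k-x_{k-1}$ and $D_k=\|y^k-y^{\pi(k)}\|^2$. The first lemma bounds the error of the multiplier step by the size of the primal step.

**Lemma 1.** With $h=h(k)$,

$$
\mathbb E\|G_k(z_k)\|^2\le4\tau_h\,\mathbb E\Big[\|d_k\|^2+\frac{D_k}{\beta\gamma_h}\Big].
$$

The second shows that these steps are paid for by the objective at the feasible points.

**Lemma 2.** Under Assumptions 1–3, for every $N\ge1$,

$$
\mathbb EF(\bar x_N,y^N)+\frac L2W_N\le F(x_0,y^0),\qquad
W_N:=\sum_{k=1}^N\mathbb E\Big[\|d_k\|^2+\frac{\theta_{h(k)}D_k}{\beta\gamma_{h(k)}}\Big].
$$

**Theorem 1.** Let Assumptions 1–3 hold, let $b=\lceil\sqrt n\rceil$, and let $q$ be any power of two. The output of Algorithm 1 is feasible, and

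$$
\mathbb E\,\mathcal R(\bar x_{k^*},y^{k^*},z_{k^*})=\frac1K\sum_{k=1}^K\mathbb E\,\mathcal R(\bar x_k,y^k,z_k)\le\frac{102L\Delta}{K}. \tag{4}
$$

The algorithm makes at most $n+5\sqrt nK$ IFO calls. The expected number of calls to block $j$ is

$$
O\Big(\log(2q)+\frac Kq+K\min\Big\{(a_j+a_j^2)\log^4(2qS),\ \ a_j^2\big(q+\log^2(2S)\big)\Big\}\Big), \tag{5}
$$

with an absolute constant.

**Remark 1.** Take $K=\lceil102L\Delta/\epsilon\rceil$. The output is then $\epsilon$-stationary after $O(n+\sqrt nL\Delta/\epsilon)$ IFO calls. Summing (5) over $j$ gives two bounds on the total number of block calls:

$$
O\Big(m\log(2m)+K\Big(1+\sum_j(a_j+a_j^2)\Big)\log^4(2mS)\Big)\qquad\text{for } q\asymp m, \tag{6}
$$

$$
O\Big(m\log(2m)+K\big(\sqrt{mS}+S\log^2(2S)\big)\Big)\qquad\text{for } q\asymp\max\{1,\sqrt{m/S}\}. \tag{7}
$$

Table 1 is the case $S=2$ of (7). More generally, $S\le1+\|A^+B\|_F^2\le1+l\|A^+B\|^2$. Hence every problem with $\|A^+B\|=O(1)$ and $l\le m$ constraints needs only $\tilde O(\sqrt{ml})$ block calls per iteration.

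**Remark 2.** The gain concerns problems in which most blocks are individually weakly coupled. When $a_j\gg1$, (5) is quadratic in $a_j$, whereas accelerated dual solvers depend linearly on the conditioning (Liu et al., 2025). We claim no improvement in block calls in that regime.

The IFO bound needs no rank condition.

**Corollary 1.** Let $A$ be arbitrary and let Assumption 1 hold. Suppose that $(x_0,y^0)$ is feasible and $F(x_0,y^0)-\inf f-\inf g\le\Delta$. Then an $\epsilon$-stationary point of (1) can be found with $O(n+\sqrt nL\Delta/\epsilon)$ IFO calls.

### 5.2 Analysis of Online SPIDER-DMM

**Theorem 2.** Under Assumptions 1–4, the online method returns a feasible point with

$$
\mathbb E\,\mathcal R\le\frac{102L\Delta}{K}+\frac{41\sigma^2}{b^2}.
$$

It makes at most $b^2+3bK$ IFO calls, and its block calls satisfy (5).

**Remark 3.** Choosing $K=\lceil204L\Delta/\epsilon\rceil$ and $b=\max\{1,\lceil\sigma\sqrt{82/\epsilon}\,\rceil\}$ recovers the $O(\epsilon^{-3/2})$ IFO complexity of online SPIDER-ADMM, now with the block costs (6) and (7).

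### 5.3 Lower Bound on Block Calls

Consider any randomized algorithm that knows $f$, $A$, $B$ and $c$ completely. It learns about the $g_j$ through proximal evaluations with arbitrary centers and step sizes, and it may output any point.

**Theorem 3.** Let $1\ge a_1\ge\dots\ge a_m>0$, let $2\le M\le m$, and let $0<\epsilon\le a_ML\Delta/176$. For every such algorithm making at most

$$\frac{Ma_ML\Delta}{12000\,\epsilon}$$

block calls, there is an instance satisfying Assumptions 1–3, with $\|A^+B_j\|=a_j$, on which $\mathbb E\,\mathcal R>\epsilon$.

**Remark 4.** For $a_j=m^{-1/2}$ and $M=m$, the bound is $\Omega(\sqrt mL\Delta/\epsilon)$, which matches the leading term of (7). In general,

$$\max_{M\ge2}Ma_M\ge\frac{\sum_ja_j-1}{\ln m}.$$

Thus, for small $\epsilon$, (6) is optimal up to powers of $\log m$ whenever all $a_j\le1$ and $\sum_ja_j\ge2$. Optimality is over the class defined by Assumptions 1–3, with unrestricted dimension.

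## 6 Conclusion

Variance reduction can be applied to the blocks of problem (1) as well as to its losses. SPIDER-DMM keeps the rate and the optimal IFO complexity of SPIDER-ADMM, while evaluating weakly coupled blocks at a nearly optimal frequency. The results are theoretical: we have not optimized the constants or run experiments. It remains open whether the logarithms in (6) can be removed and whether the $a_j^2$ term can be made linear.

## Appendix A Supplementary Materials

All iterates are square integrable. This follows by induction, because each is obtained from earlier iterates and gradient estimates by one of finitely many Lipschitz maps. By Jensen's inequality, $\nabla f$ is $L$-Lipschitz.

### A.1 Analysis of SPIDER-DMM

**Proof of Lemma 1.** Condition on everything before Algorithm 2 starts. Drop the index $k$ from $G$, $X$, $Y$ and $\pi$.

*Step 1: monotonicity.* Firm nonexpansiveness of the proximal map gives

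$$
\langle U_j(z)-U_j(z'),z-z'\rangle\ge\gamma^{-1}\|Y_j(z)-Y_j(z')\|^2. \tag{8}
$$

Since $AA^T=I$, it follows that

$$\langle G(z)-G(z'),z-z'\rangle\ge\beta^{-1}\|z-z'\|^2+\gamma^{-1}\|Y(z)-Y(z')\|^2 .$$

So $G$ is continuous and strongly monotone, and it has a unique zero $z^\circ$. Put $x^\circ=X(z^\circ)$ and $y^\circ=Y(z^\circ)$. Taking $z'=z^\circ$ gives $\|z-z^\circ\|\le\beta\|G(z)\|$, and therefore

$$
\|X(z)-x^\circ\|\le\|G(z)\|,\qquad\|Y(z)-y^\circ\|^2\le\beta\gamma\|G(z)\|^2. \tag{9}
$$

For a displacement $w$ and an index with $p_j>0$, let

$$\eta=\frac{U_j(\zeta+w)-U_j(\zeta)}{p_j},\qquad\chi=\frac w\beta+\eta .$$

Then $\mathbb E_j\chi=G(\zeta+w)-G(\zeta)$. By (8) and $p_j=a_j^2/S$, we have $\langle\eta,w\rangle\ge\|\eta\|^2/(\gamma S)$; this is trivial for $j=0$. By Cauchy–Schwarz and $1/\beta+\gamma S=\kappa/\beta$,

$$
\langle\chi,w\rangle\ge\frac{\|w\|^2}\beta+\frac{\|\eta\|^2}{\gamma S}\ge\frac\beta\kappa\|\chi\|^2. \tag{10}
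$$

In particular, $G$ is $(\kappa/\beta)$-Lipschitz.

*Step 2: one stage.* This is the argument of Nguyen et al. (2017). Let $(\zeta_t,u_t)$, $0\le t\le T=\lceil132\kappa\rceil$, be the iterates of stage $r$, and let $\chi_t=u_{t+1}-u_t$. With $w=-\beta u_t/(33\kappa)$, (10) shows that $-\langle\chi_t,u_t\rangle$ is at least $\|u_t\|^2/(33\kappa)$ and at least $33\|\chi_t\|^2$. Hence

$$\|u_{t+1}\|^2\le\Big(1-\frac1{33\kappa}\Big)\|u_t\|^2-32\|\chi_t\|^2 .$$

Both $\|u_T\|^2$ and $\sum_t\|\chi_t\|^2$ are therefore at most $\|u_0\|^2/32$.

Condition on $\zeta_0$. The estimate $u_0$ is unbiased for $G(\zeta_0)$, and blocks with $p_j'=1$ contribute no variance. By (9), its variance $\nu$ satisfies

$$
\nu\le\sum_{j:\,a_j>0}\frac{\|U_j(\zeta_0)\|^2}{b_rp_j}\le\frac S{b_r}\|Y(\zeta_0)-y^\pi\|^2\le\frac{2S\|y^\circ-y^\pi\|^2+2\kappa\|G(\zeta_0)\|^2}{b_r}.
$$

The sequence $u_t-G(\zeta_t)$ is a martingale whose increments are the centered $\chi_t$. So $\mathbb E\|u_T-G(\zeta_T)\|^2\le\nu+\mathbb E\|u_0\|^2/32$. Using $\mathbb E\|u_0\|^2=\|G(\zeta_0)\|^2+\nu$ and the value of $b_r$, we get

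$$
\mathbb E\|G(\zeta_T)\|^2\le\frac18\|G(\zeta_0)\|^2+\frac{17}8\nu\le\frac14\|G(\zeta_0)\|^2+\frac{2^{R-r}\tau S}{8\kappa}\|y^\circ-y^\pi\|^2 .
$$

*Step 3: all stages.* We have $z^\circ-Av_{k-1}=\beta A(x^\circ-x_{k-1})$, so $\|G(Av_{k-1})\|\le\kappa\|x^\circ-x_{k-1}\|$. Unroll the recursion of Step 2, using $4^{-R}\kappa^2\le\tau$ and $S/\kappa\le1/(\beta\gamma)$. This gives

$$
\mathbb E\|G(z_k)\|^2\le\tau\Big[\|x^\circ-x_{k-1}\|^2+\frac{\|y^\circ-y^\pi\|^2}{\beta\gamma}\Big].
$$

By (9), for every outcome the bracket is at most $2\|d_k\|^2+2D_k/(\beta\gamma)+4\|G(z_k)\|^2$. Take expectations and rearrange, using $\tau\le1/8$. ∎

For a fixed $N$, define

$$
P=\sum_{k=1}^N\mathbb E\|d_k\|^2,\quad Q=\sum_{k=1}^N\frac{\theta_{h(k)}}{\gamma_{h(k)}}\mathbb ED_k,\quad
E=\sum_{k=1}^N\mathbb E\|e_k\|^2,\quad V=\sum_{k=0}^{N-1}\mathbb E\|v_k-\nabla f(x_k)\|^2 .
$$

Thus $W_N=P+Q/(4L)$. The next lemma collects the three estimates needed for descent.

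**Lemma 3.**

(a) $\displaystyle\sum_{k=1}^N\mathbb E\,\frac{\|y^{k-1}-y^{\pi(k)}\|^2-D_k}{2\gamma_{h(k)}}\le-\frac Q4$.

(b) $E\le W_N/20$.

(c) $V\le2L^2(P+E)$.

**Proof.** (a) Let $h=h(k)$. For $0\le s<h$, iteration $k-2^s$ has level $s$ and parent $k-2^{s+1}$. Thus

$$y^{k-1}-y^{\pi(k)}=\sum_{s<h}\big(y^{k-2^s}-y^{\pi(k-2^s)}\big).$$

The weights $\gamma_{s+1}-\gamma_s=(1+\theta_s)\gamma_s$, $s<h$, sum to at most $\gamma_h$. By Cauchy–Schwarz,

$$\frac{\|y^{k-1}-y^{\pi(k)}\|^2}{2\gamma_h}\le\sum_{s<h}\frac{D_{k-2^s}}{2(1+\theta_s)\gamma_s}.$$

An iteration $k'$ of level $s$ can occur on the right only for $k=k'+2^s$. The total coefficient of $D_{k'}$ is therefore at most

$$\frac1{2(1+\theta_s)\gamma_s}-\frac1{2\gamma_s}\le-\frac{\theta_s}{4\gamma_s}.$$

(b) By definition, $e_k=G_k(z_k)+(Ax_{\pi(k)}+By^{\pi(k)}-c)$. The second term is zero if $q$ divides $\pi(k)$, and it equals $e_{\pi(k)}$ otherwise. Hence

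$$e_k=\sum_{k'\in\mathcal C(k)}G_{k'}(z_{k'}),$$

where $\mathcal C(k)$ lists $k,\pi(k),\pi(\pi(k)),\dots$ and stops just before the first multiple of $q$ smaller than $k$.

The levels in $\mathcal C(k)$ are distinct, and $k'\in\mathcal C(k)$ implies $k'\le k<k'+2^{h(k')}$. Cauchy–Schwarz with weights $\theta_h$, followed by (2) and Lemma 1, gives

$$
E\le7\sum_{k=1}^N\frac{2^{h(k)}}{\theta_{h(k)}}\mathbb E\|G_k(z_k)\|^2
\le\frac{28}{560}\sum_{k=1}^N\theta_{h(k)}\mathbb E\Big[\|d_k\|^2+\frac{D_k}{\beta\gamma_{h(k)}}\Big]\le\frac{W_N}{20}.
$$

(c) Between full gradients, $v_k-\nabla f(x_k)$ is a martingale starting at zero. By Assumption 1, its increment at step $k$ has second moment at most $L^2\mathbb E\|x_k-x_{k-1}\|^2/b$. Each increment affects at most $b$ terms of $V$. Finally, $\|x_k-x_{k-1}\|\le\|d_k\|+\|e_k\|$. ∎

**Proof of Lemma 2.** Let $F_k=F(\bar x_k,y^k)$ and $\bar d_k=\bar x_k-\bar x_{k-1}$. Let $T_k$ be the $k$-th fraction in Lemma 3(a).

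The point $y^k$ minimizes $g(y)-\langle z_k,By\rangle+\|y-y^{\pi(k)}\|^2/(2\gamma_{h(k)})$. Compare it with $y^{k-1}$. Feasibility gives $B(y^k-y^{k-1})=-A\bar d_k$, and (3) gives $A^Tz_k=v_{k-1}+4Ld_k$. Therefore

$$g(y^k)-g(y^{k-1})\le-\langle v_{k-1}+4Ld_k,\bar d_k\rangle+T_k .$$

Add the smoothness inequality for $f$ between $\bar x_{k-1}$ and $\bar x_k$, and expand $\langle d_k,\bar d_k\rangle$:

$$
\begin{aligned}
F_k-F_{k-1}&\le\langle\nabla f(\bar x_{k-1})-v_{k-1},\bar d_k\rangle-\tfrac{3L}2\|\bar d_k\|^2-2L\|d_k\|^2+2L\|d_k-\bar d_k\|^2+T_k\\
&\le\tfrac1{6L}\|\nabla f(\bar x_{k-1})-v_{k-1}\|^2-2L\|d_k\|^2+2L\|d_k-\bar d_k\|^2+T_k .
\end{aligned}
$$

We have $\|\bar x_{k-1}-x_{k-1}\|\le\|e_{k-1}\|$ and $\|d_k-\bar d_k\|\le\|e_k\|+\|e_{k-1}\|$. Summing over $k$ and using Lemma 3(a) yields

$$
\mathbb EF_N+2LP+\frac Q4\le F_0+\frac V{3L}+\frac L3E+8LE. \tag{11}
$$

Lemma 3(c) turns this into $\mathbb EF_N+LW_N\le F_0+9LE$. Lemma 3(b) completes the proof. ∎

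**Proof of Theorem 1.** *Rate.* Take $N=K$. Lemma 2 and Assumption 2 give $W_K\le2\Delta/L$. The feasibility term of $\mathcal R$ is zero.

For the $y$-terms, let $h=h(k)$. By (3), $B^Tz_k-(y^k-y^{\pi(k)})/\gamma_h\in\partial g(y^k)$. Since $1/\gamma_h\le L2^{-h}\le L\theta_h$, the expected $y$-terms sum to at most $LQ$.

For the $x$-term, $A^Tz_k=v_{k-1}+4Ld_k$ gives

$$\|\nabla f(\bar x_k)-A^Tz_k\|\le5L\|d_k\|+L\|e_k\|+\|\nabla f(x_{k-1})-v_{k-1}\| .$$

Square this using Cauchy–Schwarz with weights $5,1,1$, and apply Lemma 3:

$$
\sum_{k=1}^K\mathbb E\,\mathcal R(\bar x_k,y^k,z_k)\le35L^2P+7L^2E+7V+LQ\le49L^2P+21L^2E+LQ\le51L^2W_K. \tag{12}
$$

This proves (4).

*IFO calls.* Their number is at most $n\lceil K/b\rceil+2bK\le n+5\sqrt nK$.

*Block calls.* Storing every $q$-th iterate and computing the output cost $O(K/q+H+1)$ calls per block. Let $\lambda=\log_2(2qS)\ge H+1$. At level $h$ we have $R=O(\lambda)$ and, by (2), $\kappa p_j=O(2^ha_j^2)$. The expected number of times that Algorithm 2 selects block $j$ is

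$$
R\lceil132\kappa\rceil p_j+\sum_{r=1}^R\min\{1,b_rp_j\}=O\big(2^ha_j^2\lambda+\min\{\lambda,\ 4^ha_j^2\theta_h^{-2}\}\big).
$$

Each selection costs at most $H-h+2$ calls, including the replay. At most $K2^{-h}$ iterations have level $h$. So Algorithm 2 contributes in total

$$
O\Big(K\sum_{h=0}^H(H-h+1)\big[a_j^2\lambda+\min\{2^{-h}\lambda,\ 2^ha_j^2\theta_h^{-2}\}\big]\Big).
$$

We bound the minimum in two ways. It is at most the geometric mean $a_j\sqrt\lambda/\theta_h\le a_j\lambda^{3/2}$, which gives the first bound in (5). It is also at most $qa_j^2(8/9)^{H-h}$, because $\theta_h\ge(3/4)^{H-h}$. The series $\sum_{t\ge0}(t+1)(8/9)^t$ converges, and

$$(H+1)^2\lambda\le(H+1)^3+(H+1)^4+\log_2^2S=O\big(q+\log^2(2S)\big).$$

This gives the second bound. ∎

**Proof of Corollary 1.** Let $\omega=L/\sqrt K$. Add a variable $s\in\mathbb R^l$, starting at zero. Use the losses $f_i(x)+\frac L2\|s\|^2$ and the constraint $Ax+\omega s+By=c$. This problem satisfies Assumptions 1–3 with the same $L$ and $\Delta$.

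Run Algorithm 1 on it. By Lemma 2, the output satisfies $\frac L2\mathbb E\|s\|^2\le\Delta$. Its residual for (1) is at most its residual for the new problem plus $\omega^2\|s\|^2$. The expected residual is therefore at most $104L\Delta/K$. Take $K=\lceil104L\Delta/\epsilon\rceil$. ∎

### A.2 Analysis of Online SPIDER-DMM

**Proof of Theorem 2.** Lemma 1, Lemma 3(a), Lemma 3(b) and the block count are unchanged. The martingale in Lemma 3(c) now starts with second moment at most $\varsigma=\sigma^2/b^2$. With $N=K$, this gives $V\le2L^2(P+E)+K\varsigma$.

Inequality (11) then yields $W_K\le2\Delta/L+2K\varsigma/(3L^2)$. The right side of (12) becomes

$$51L^2W_K+7K\varsigma\le102L\Delta+41K\varsigma .$$

The number of IFO calls is at most $b^2\lceil K/b\rceil+2bK\le b^2+3bK$. ∎

### A.3 Proof of the Lower Bound

We hide a chain of random directions in randomly chosen blocks. Hiding directions from a proximal oracle follows Woodworth and Srebro (2016). Making each step of progress a rare event follows Arjevani et al. (2023).

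**Proof of Theorem 3.** *Step 1: scaling.* It suffices to treat $L=2$ and $\epsilon=1/2$. To pass to general values, stretch the variables by $2\sqrt{2\epsilon}/L$, multiply the objective by $4\epsilon/L$, and multiply $A$ and $B$ by $L/2$. With the multiplier rescaled accordingly, $\mathcal R$ is multiplied by $2\epsilon$. The $a_j$ and $L\Delta/\epsilon$ are unchanged.

Put $a=a_M$ and $T=\lfloor a\Delta/44\rfloor\ge1$. The algorithm makes at most $MT/32$ calls.

*Step 2: the instance.* Let $\xi_1,\dots,\xi_T$ be a uniformly random orthonormal family in $\mathbb R^{d'}$, with $d'$ large, and let $\xi_0=0$. Define the hinges

$$
\psi_1(u)=4(\langle\xi_1,u\rangle+3)_+,\qquad\psi_t(u)=4(\langle\xi_{t-1}+\xi_t,u\rangle-1)_+\quad(2\le t\le T).
$$

Independently of the $\xi_t$, draw $j_1$ uniformly from $[M]$, and draw each $j_{t+1}$ uniformly from $[M]\setminus\{j_t\}$. With $\Gamma=12T$ and $\varrho=2M\Gamma+3$, set

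$$
\phi_j(u)=\max\Big\{\sum_{t:\,j_t=j}\psi_t(u),\ 2\Gamma(\|u\|-\varrho)\Big\}\quad(j\le M),\qquad\phi_j=0\quad(j>M).
$$

Each $\phi_j$ is convex, nonnegative and $2\Gamma$-Lipschitz. The first entry of the maximum is strictly larger when $\|u\|<\varrho$. The second is strictly larger when $\|u\|>2\varrho+1$. Both facts remain true if some hinges are deleted.

Let $x=(u,w)\in\mathbb R^{2d'}$ and let $\phi_j^*$ be the convex conjugate. Take all $f_i$ equal to $f$, where

$$
f(u,w)=\frac a2\|u\|^2-\langle u,w\rangle,\qquad g_j(y_j)=\frac1a\phi_j^*(a_jy_j),\qquad A=[0\ \ I],\quad B_j=-a_jI,\quad c=0 .
$$

Then $f$ is $2$-smooth and $\|A^+B_j\|=a_j$. We start at the origin, which is feasible and has finite objective value at most zero.

At a feasible point, the Fenchel–Young inequality gives $aF\ge\frac12\|u'\|^2-\sum_j\phi_j(u')$ with $u'=au$. For $\|u'\|\le\varrho$, the right side is at least

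$$\tfrac12\|u'\|^2-12-8\sqrt T\|u'\|\ge-44T .$$

Outside this ball it increases along rays, because $\varrho>2M\Gamma$. So Assumption 2 holds.

*Step 3: a small residual reveals $\xi_T$.* Suppose $\mathcal R(x,y,z)<1$. Let $s_j=a_jy_j$ and $s=\sum_js_j$; note that $s_j=0$ for $j>M$. For $j\le M$ we have $\partial g_j(y_j)=(a_j/a)\partial\phi_j^*(s_j)$ and $a_j\ge a$. Hence there is a point $u_j$ with $s_j\in\partial\phi_j(u_j)$ and

$$\|u_j+az\|^2+\|z+u\|^2+\|au-w\|^2+\|w-s\|^2<1 .$$

Since $u_j-s=(u_j+az)-a(z+u)+(au-w)+(w-s)$, we get $\|u_j-s\|<2$. Also $\|s\|\le2M\Gamma$, so $\|u_j\|<\varrho$ and $\|w\|<\varrho$. Therefore

$$s=4\sum_{t=1}^T\alpha_t(\xi_{t-1}+\xi_t),\qquad\alpha_t\in[0,1],$$

where $\alpha_t=1$ whenever $\psi_t(u_{j_t})>0$.

In particular, $\langle\xi_t,s\rangle\ge4\alpha_t\ge0$ for every $t$. Thus $\langle\xi_1,u_{j_1}\rangle>-2$, and $\alpha_1=1$. If $\alpha_{t-1}=1$, then $\langle\xi_{t-1}+\xi_t,u_{j_t}\rangle>4-2\sqrt2>1$, so $\alpha_t=1$. By induction $\alpha_T=1$, and we conclude that

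$$
\mathcal R(x,y,z)<1\quad\Longrightarrow\quad\|w\|<\varrho\ \text{ and }\ \langle\xi_T,w\rangle>3. \tag{13}
$$

*Step 4: a simulated oracle.* By Moreau's identity, a proximal call to $g_j$ is equivalent to a proximal call to $\phi_j$. We simulate the latter with a counter $t$, initially zero. On a call to block $j$, first increase $t$ by one if $t<T$ and $j=j_{t+1}$. Then return the proximal point $\hat u$ of $\phi_j$ with all hinges of index greater than $t$ deleted.

Consecutive hinges belong to different blocks. So every hinge deleted from $\phi_j$ has index at least $t+2$ and involves only $\xi_{t+1},\dots,\xi_T$. Condition on the algorithm's random seed, all the indices $j_1,\dots,j_T$, and $\xi_1,\dots,\xi_t$. The simulated history and $\hat u$ are then fixed, and each later direction is uniform on the unit sphere orthogonal to $\xi_1,\dots,\xi_t$. There are two cases.

- If $\|\hat u\|>2\varrho+1$, the true and simulated functions both equal the radial term near $\hat u$.
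- Otherwise, by Chebyshev's inequality, $|\langle\xi_{t'},\hat u\rangle|\le1/4$ for all $t'>t$, except with probability at most $16T(2\varrho+1)^2/(d'-T)$. The deleted hinges then vanish near $\hat u$.

In both cases, outside the exceptional event, the two convex functions agree near $\hat u$, so $\hat u$ is also the true proximal point. A union bound over the calls shows that the real and simulated runs coincide with probability $1-o(1)$ as $d'\to\infty$.

The same estimate applies to the output. The probability that the simulated run ends with $t<T$ and satisfies the conclusion of (13) is $o(1)$.

*Step 5: the counter is slow.* Condition on the seed, all the directions, and $j_1,\dots,j_t$. While the counter equals $t$, the simulated run calls a fixed sequence of blocks until it hits $j_{t+1}$. That index is uniform on at least $M/2$ values. So this phase ends within $M/16$ calls with probability at most $1/8$.

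Reaching $t=T$ within $MT/32$ calls requires at least $T/2$ such short phases. By Markov's inequality, this has probability at most $1/4$.

For large $d'$, the real output therefore has $\mathcal R\ge1$ with probability at least $3/4-o(1)>1/2$. Hence $\mathbb E\,\mathcal R>1/2=\epsilon$ for some fixed choice of the directions and indices. ∎
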